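\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dCov}{dCov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\md}{md}

\title{Necessary and sufficient conditions for sure screening\\
and uniform consistency with multivariate ranks on generic grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate ranks defined by optimal assignment have been used to screen exponentially many predictors. This use requires guarantees that are uniform in the underlying law. We determine when such guarantees exist, for asymptotically uniform grids in the unit cube and for predictors and responses of fixed dimension. First, screening by multivariate rank distance correlation succeeds with exponentially high probability if a coefficient of dependence defined by random hyperplanes is bounded below on the active predictors. No density, moment or smoothness assumption is needed. Second, empirical ranks are uniformly consistent over a family of absolutely continuous laws if a geometric quantity, the slack, tends to zero uniformly. They then obey exponential bounds and tolerate $o(n)$ outliers. For absolutely continuous marginals both conditions are also necessary, provided that the grid is generic, meaning that it is continuously randomized or that the family is closed under orthogonal maps. Contrary to a published theorem, a population rank distance correlation bounded away from zero does not ensure sure screening, even for Gaussian predictors. The proofs rest on a scale-free comparison of two cyclically monotone couplings.
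\end{abstract}

\section{Introduction}

In ultrahigh dimensional studies the number $p$ of predictors may grow exponentially with the sample size $n$. A screening procedure gives each predictor a marginal score and keeps those that score highly. Its guarantees must hold for all $p$ predictors at once, so they require assumptions that are uniform over the laws of the predictors.

The sure independence screening of Fan and Lv \cite{FL} relies on a linear model. The distance correlation screening of Li et al.\ \cite{LZZ} needs no model but needs uniformly light tails. Liu et al.\ \cite{LKLL} avoided tail conditions by using projection correlation \cite{ZXLZ}, whose null law depends on the marginals. Optimal transport ranks \cite{CGHH,HBCM} remove that dependence and give exactly distribution-free tests of independence \cite{DS,SDH}. Zhao and Fu \cite{ZF} based a screening procedure, MrDc-SIS, on the multivariate rank distance correlation. They stated an exponential bound for its scores with no assumption beyond absolute continuity, and later work has relied on it \cite{LWYL}. Their proof passes from empirical to population ranks through an almost sure limit, which supplies neither a rate nor uniformity over predictors. Example \ref{ex:sobol} below shows that the stated bound is false.

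The general theory of these ranks does not say what should replace it. Consistency is known for a fixed law \cite{CGHH,DS,GS,HBCM} and along weakly convergent sequences of laws \cite{Segers}. The rates in \cite{GS,MBNW} assume a regular population map. The stability estimates in \cite{DM,WW} need no regularity, but they assume moments or bounded support and they bound the quantile map. The breakdown results in \cite{AG} also concern quantiles. In one dimension, ranks are consistent uniformly over all continuous laws. We know of no earlier description of the families over which multivariate ranks are uniformly consistent, or against which they have uniform power.

In this article we give both descriptions. The dimensions of each predictor and of the response are fixed, and the grids are asymptotically uniform in the unit cube. The converse statements require absolutely continuous marginals, together with either a randomized grid or a family closed under orthogonal maps.

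Specifically, we prove the following. 1) MrDc-SIS has the sure screening property for arbitrary laws, including discrete, mixed and heavy-tailed ones, once the signal is measured by the \emph{hyperplane dependence} $\tau$. If $\tau$ is bounded below on the active set, then $\log p=o(n)$ is allowed. 2) This condition is exact. If $\tau$ is not bounded below on a family, then no function of the ranks has uniform power against it. 3) The empirical ranks, and the scores built from them, are uniformly consistent exactly when the \emph{slack} $\Lambda_m$ tends to zero uniformly. The same condition determines when the signal assumption of \cite{ZF}, with a fixed lower bound, suffices for all scalar responses. 4) For every law the rank error satisfies a finite-sample exponential bound. The bound allows adversarial outliers, and its leading term is a function of the data. Neither $\tau$ nor $\Lambda_m$ is defined through a transport map.

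Section 2 introduces these two quantities and states the results. Section 3 works out examples, and Section 4 discusses what remains open. The proofs are collected in the Appendix.

\section{Methods}

Throughout, $X\in\R^d$, $Y\in\R^q$ and $n\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and $q$ and may change from line to line.

\subsection{Multivariate rank}

Let $\Omega=(0,1)^d$. By McCann's theorem \cite{McC}, for every law $P$ on $\R^d$ there is a convex function $\varphi:\Omega\to\R$ whose gradient carries the uniform law to $P$. Let $Q$ be a Borel selection of the subdifferential $\partial\varphi$. A sample from $P$ can be written as $X_i=Q(U_i)$ with $U_1,\dots,U_n$ independent and uniform on $\Omega$. If $P$ is absolutely continuous, then $Q$ has an almost everywhere inverse $R$, the population rank map, and $U_i=R(X_i)$.

A grid is a set $\mathcal H=\{h_1,\dots,h_n\}$ of distinct points of $[0,1]^d$. It may be random, but it is independent of the data. The empirical ranks are $\hat R_i=h_{\hat\sigma(i)}$, where $\hat\sigma$ maximizes $\sum_i\ip{X_i}{h_{\sigma(i)}}$ over permutations. Ties are broken uniformly at random, separately for each variable. We write
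\[
\mathcal E_n=\frac1n\sum_{i=1}^n|\hat R_i-U_i|.
\]

Divide $[0,1]^d$ into $K^d$ equal cubes. Let $\Delta_K(\cdot)$ be the total variation distance between the masses that a law gives to these cubes and the uniform masses $K^{-d}$. We apply $\Delta_K$ to a random vector through its law, and to a list of points through its empirical law. Put
\[
\gamma(\mathcal H)=\min_{K\ge1}\{K^{-1/2}+(K^d/n)^{1/2}+\Delta_K(\mathcal H)\}.
\]
Taking $K\asymp n^{1/(d+1)}$ gives $\gamma(\mathcal H)=O(n^{-1/(2d+2)})$ for Sobol' and Halton points, whose discrepancy is $O(n^{-1}\log^dn)$. The same order holds in expectation for independent uniform points. The response is ranked on a grid in $[0,1]^q$, and $\gamma_n$ denotes the larger of the two values of $\gamma$.

\subsection{Multivariate rank distance correlation}

The distance covariance \cite{SRB} of bounded random vectors $S\in\R^d$ and $T\in\R^q$ is given by
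\begin{equation}\label{dcov}
\begin{split}
\dCov^2(S,T)&=c_{d,q}\int\frac{|\phi_{S,T}(t_1,t_2)-\phi_S(t_1)\phi_T(t_2)|^2}{|t_1|^{d+1}|t_2|^{q+1}}\,dt_1dt_2\\
&=E\bigl[|S_1-S_2|\,(|T_1-T_2|+|T_3-T_4|-2|T_1-T_3|)\bigr].
\end{split}
\end{equation}
Here $\phi$ denotes a characteristic function, $c_{d,q}$ is a normalizing constant, and the $(S_i,T_i)$ are independent copies of $(S,T)$. The score $\hat\omega\in[0,1]$ is
\[
\dCov^2(S,T)/\{\dCov(S,S)\dCov(T,T)\},
\]
evaluated at the empirical law of the $n$ pairs of empirical ranks. For absolutely continuous marginals, $\omega$ is the same ratio for the population ranks. If $X$ and $Y$ are independent, the two rank vectors are independent uniform orderings of their grids. We call this the \emph{null law}.

Given $p$ predictors in $\R^d$ with scores $\hat\omega_1,\dots,\hat\omega_p$, MrDc-SIS \cite{ZF} selects $\hat{\mathcal D}(z)=\{j:\hat\omega_j\ge z\}$.

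\subsection{Hyperplane dependence and slack}

A \emph{random cut} for $X$ is the function $x\mapsto\mathbf 1\{\ip{x-Z}{\theta}>0\}$, where $Z$ has the law of $X$ and $\theta$ is an independent uniform point of the unit sphere. Cuts are always independent of the data. Let $\xi_N(x)\in\{0,1\}^N$ record $N$ independent cuts for $X$, and let $\zeta_N(y)$ record $N$ further independent cuts for $Y$. Define
\[
\delta_N=E\max_{A,B\subseteq\{0,1\}^N}\Cov\bigl(\mathbf 1\{\xi_N(X)\in A\},\mathbf 1\{\zeta_N(Y)\in B\}\bigm|\text{cuts}\bigr),
\qquad
\tau(X,Y)=\max_{N\ge1}\frac{\delta_N}{N}.
\]
We call $\tau$ the \emph{hyperplane dependence}. It is unchanged if $X$ or $Y$ is shifted, multiplied by a nonzero scalar or transformed orthogonally. It is at least $\delta_1$, the mean absolute covariance of two half-space indicators. This last quantity is an $L^1$ relative of the projection coefficients in \cite{KBW,ZXLZ}.

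\begin{proposition}\label{prop:tau}
For every joint law, $\tau(X,Y)=0$ if and only if $X$ and $Y$ are independent.
\end{proposition}

The second quantity concerns one marginal. Given $x_1,\dots,x_m\in\R^d$, call a collection of closed segments $J_i\subseteq[0,1]^d$, indexed by a subset of $\{1,\dots,m\}$, \emph{admissible} if
\begin{equation}\label{adm}
\ip{x_i-x_j}{u-v}\ge0\qquad\text{whenever }u\in J_i,\ v\in J_j.
\end{equation}
Let $\lambda(x_1,\dots,x_m)$ be the largest total length of an admissible collection, divided by $m$. The \emph{slack} of $P$ is
\[
\Lambda_m(P)=E\,\lambda(X_1,\dots,X_m).
\]
It measures how far the ranks of $m$ observations can move without violating monotonicity. For a continuous law on the line, $\Lambda_m=1/m$.

The slack has a second description. For distinct points there are constants $c_i$ such that the Laguerre cells
\[
C_i=\{v\in[0,1]^d:\ip{x_i}{v}-c_i\ge\ip{x_j}{v}-c_j\text{ for all }j\}
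\]
all have volume $1/m$ \cite{AHA}. Let $\md(x_1,\dots,x_m)$ be their mean diameter.

\begin{proposition}\label{prop:slack}
\textup{(a)} The slack is nonincreasing in $m$ and invariant under shifts and positive scalings. An orthogonal map changes it by a factor of at most $\sqrt d$.

\textup{(b)} For distinct points, $\md\le\lambda\le C\sqrt{\md}$.

\textup{(c)} If $P$ has a density that is at most $M$ on a set $G$ of diameter at most $L$, then
\[
\Lambda_m(P)\le C\{(1+ML^d)\,m^{-1/(2d-1)}+P(\R^d\setminus G)\}.
\]
In particular, $\Lambda_m(P)\to0$ for each absolutely continuous $P$.
\end{proposition}

Gigli \cite{Gigli} described the laws from which all optimal couplings are maps: they give no mass to the hypersurfaces on which a convex function can have a kink. The slack is a finite-sample, scale-free relative of that condition.

\subsection{Theoretical properties}

The asymptotic results use the following conditions.

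\begin{condition}[Equidistribution]\label{cond1}
$\gamma_n\to0$ in probability.
\end{condition}

\begin{condition}[Genericity]\label{cond2}
At least one of the following holds.

(a) For every $n$, in each grid, the direction of every difference $h_k-h_l$, $k\ne l$, has a density with respect to the uniform law on the sphere.

(b) The family of laws under study is closed under separate orthogonal transformations of the predictor and the response.
\end{condition}

\begin{remark}
Condition \ref{cond2} is used only for converses. Part (a) holds for independent uniform points, for Sobol' points with nested uniform scrambling \cite{Owen}, and for any grid perturbed by arbitrarily small noise with a joint density. It is automatic in dimension one. Part (b) allows every grid, including deterministic Sobol' points. Example \ref{ex:product} shows that some condition of this kind is needed.
\end{remark}

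Put $\ell=\max(d,q)+1$ and $b=2\ell^2+2$. Theorems \ref{thm:sure} and \ref{thm:acc} are stated for fixed grids and apply conditionally to random ones.

\begin{theorem}[Sure screening]\label{thm:sure}
There are constants $c_1,c,C$ with the following property. Let $0<s\le1$ and $\gamma_n\le cs^\ell$. For every joint law of $(X,Y)$,
\begin{align}
\Pr(\hat\omega<c_1s^b)&\le C\exp(-cns^{2\ell})&&\text{if }\tau(X,Y)\ge s,\label{power}\\
\Pr(\hat\omega\ge z)&\le C\exp(-cnz)&&\text{if $X$ and $Y$ are independent and }z>0.\label{null}
\end{align}
Hence, with probability at least $1-Cp\exp(-cns^b)$, the set $\hat{\mathcal D}(c_1s^b)$ contains every predictor with $\tau\ge s$ and no predictor that is independent of $Y$.
\end{theorem}

The predictors may depend on one another arbitrarily. Under Condition \ref{cond1}, a fixed $s$ allows $\log p=o(n)$. With Sobol' grids, $s=n^{-\kappa}$ allows $\log p=o(n^{1-b\kappa})$ for every $\kappa<1/b$. By Proposition \ref{prop:tau}, every fixed dependent law is detected with exponentially small error. This includes mixed discrete and continuous data such as those simulated in \cite{ZF}, for which a population rank map need not exist.

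\begin{theorem}[Undetectable dependence]\label{thm:conv}
Let $X$ and $Y$ each be absolutely continuous. Under Condition \ref{cond2}\textup{(a)} there is a finite $B_n$, depending only on $n,d,q$ and the laws of the grids, such that the joint law of the two rank vectors is within
\begin{equation}\label{tv}
n^{-1}+B_n\,\tau(X,Y)
\end{equation}
of the null law in total variation. One can take $B_n=n^C$ if each grid is one-dimensional or consists of independent uniform points.

For arbitrary grids, \eqref{tv} holds with $B_n=n^C$ for the ranks of $(O_1X,O_2Y)$. Here $O_1$ and $O_2$ are orthogonal matrices. Each depends only on $n,d,q$ and on the corresponding marginal and grid law, and equals $1$ in dimension one.
\end{theorem}

\begin{corollary}[Exact signal condition]\label{cor}
Let $\mathcal F$ be a family of joint laws with absolutely continuous marginals. Under Conditions \ref{cond1} and \ref{cond2} the following are equivalent.

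\textup{(i)} $\inf_{\mathcal F}\tau>0$.

\textup{(ii)} $\inf_{\mathcal F}\Pr(\hat\omega\ge z)\to1$ for some $z>0$.

\textup{(iii)} Some sequence of tests based on the two rank vectors satisfies
$\liminf_n(\inf_{\mathcal F}\mathrm{power}-\mathrm{size})>0$.
\end{corollary}

Thus the rank distance correlation detects uniformly whatever any function of the ranks can detect uniformly. We next ask when the empirical ranks and scores estimate their population versions. Let $\hat\Lambda_m$ be the average of $\lambda$ over all subsamples of size $m$ from $X_1,\dots,X_n$.

\begin{theorem}[Accuracy of the ranks]\label{thm:acc}
Let $P$ be any law, $1\le m\le n$ and $t,\epsilon\ge0$. With probability at least $1-2e^{-2nt^2}$, the ranks $\tilde R_i$ of every data set that differs from $X_1,\dots,X_n$ in at most $\epsilon n$ places satisfy
\begin{equation}\label{acc}
\frac1n\sum_{i=1}^n|\tilde R_i-U_i|\le\min\{\hat\Lambda_m,\Lambda_m(P)\}+Cm\{\gamma(\mathcal H)+t+\epsilon\}.
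\end{equation}
Suppose that the response and each of $p$ predictors are absolutely continuous, and let $\Lambda_m^*$ be the largest of their slacks. With probability at least $1-Cpe^{-2nt^2}$,
\begin{equation}\label{scores}
\max_{j\le p}|\hat\omega_j-\omega_j|\le C\{\Lambda_m^*+m(\gamma_n+t+\epsilon)\},
\end{equation}
even if up to $\epsilon n$ values of each variable are replaced arbitrarily.
\end{theorem}

Suppose that $\Lambda_m^*\to0$ uniformly in $n$ as $m\to\infty$, and that $\gamma_n\to0$. Choosing first $m$ and then $t$ shows that any fixed accuracy is attained, with failure probability at most $Cpe^{-c'n}$ for some $c'>0$. The fixed-signal cases of the sure screening and rank consistency statements in \cite{ZF} then hold for $\log p=o(n)$, even with $o(n)$ outliers. The next theorem shows that the slack condition cannot be weakened.

\begin{theorem}[Uniform consistency]\label{thm:gc}
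Let $\mathcal P$ be a family of absolutely continuous laws on $\R^d$. Let $\mathcal F$ consist of all joint laws in which $X$ has a law in $\mathcal P$ and $Y$ is scalar and absolutely continuous. Consider the following statements.

\textup{(i)} $\sup_{\mathcal P}\Lambda_m(P)\to0$, or equivalently $\sup_{\mathcal P}E\md(X_1,\dots,X_m)\to0$.

\textup{(ii)} $\sup_{\mathcal P}E\mathcal E_n\to0$.

\textup{(iii)} $\sup_{\mathcal F}E|\hat\omega-\omega|\to0$.

\textup{(iv)} For every $z>0$, $\Pr(\hat\omega\ge z)\to1$ uniformly over the laws in $\mathcal F$ with $\omega\ge2z$.

\noindent Under Condition \ref{cond1}, each statement implies the next. Under Conditions \ref{cond1} and \ref{cond2}, all four are equivalent. Moreover, there is an integer $A=A(d)$ such that, for a grid of independent uniform points, every absolutely continuous $P$ and every $m\le n$,
\begin{equation}\label{two}
c\,\Lambda_{n^A}(P)^2-Cn^{-1/2}\le E\mathcal E_n\le\Lambda_m(P)+Cm\,n^{-1/(2d+2)}.
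\end{equation}
\end{theorem}

For such grids, \eqref{two} shows that the ranks converge at a polynomial rate if and only if the slack does.

\subsection{The choice of a threshold}

The signal level need not be known. Take $z=C_1\log(np)/n$ with $C_1$ a large constant. By \eqref{null}, once $\gamma_n\le c$, the set $\hat{\mathcal D}(z)$ excludes all predictors independent of $Y$ with probability at least $1-C/n$. By \eqref{power}, the guarantee for the active predictors holds for every $s$ with $\gamma_n\le cs^\ell$ and $c_1s^b\ge z$.

Whether the scores may also be read as estimates of $\omega_j$ is a separate question. By \eqref{acc} and Proposition \ref{prop:slack}(b), it can be examined from the data through the mean diameter of the Laguerre cells of small subsamples.

\section{Examples}

In this section $d\ge2$ and $\Phi$ is the standard normal distribution function.

\begin{example}[Unequal scales]\label{ex:sobol}
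Let $Z$ and $Y$ be independent standard normal variables, and let the $j$th predictor be $(Z,2^{-j}Y)$. Its population rank is $(\Phi(Z),\Phi(Y))$, so $\omega_j=\omega_1>0$ for all $j$.

The first coordinates of the first $n$ Sobol' points are at least $1/(2n)$ apart. With probability tending to one, $|Z_i-Z_k|/(2n)>2^{-n}|Y_i-Y_k|$ for all $i\ne k$. On this event an assignment for predictor $n$ can be improved by a swap unless it sorts the first coordinates. The ranks then depend on the $Z_i$ alone, and \eqref{null} gives $\hat\omega_n\to0$ in probability. Thus
\[
\max_{j\le n}|\hat\omega_j-\omega_j|\ge\omega_1-o_P(1),
\]
which contradicts Theorem 1 of \cite{ZF} with $p=n$. The reduction of transport to sorting under unequal scales is the phenomenon studied by Carlier et al.\ \cite{CGS}.
\end{example}

\begin{example}[Gaussian laws]\label{ex:gauss}
A family of nondegenerate Gaussian laws satisfies Theorem \ref{thm:gc}(i) if and only if its condition numbers are bounded. Sufficiency follows from Proposition \ref{prop:slack}(a) and (c).

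For necessity, reduce to $X=(Z_1,\sigma_2Z_2,\dots,\sigma_dZ_d)$ with standard normal $Z_k$ and $\sigma_d\to0$. For fixed $m$, the segments $\{\Phi(Z_{i1})\}\times\{0\}^{d-2}\times[0,1]$ are admissible with probability tending to one. Hence $\liminf\Lambda_m\ge1$. The family of all nondegenerate Gaussian laws satisfies Condition \ref{cond2}(b), so no equidistributed sequence of grids is uniformly consistent on it.
\end{example}

\begin{example}[Heavy tails]
Suppose that the response and the predictors have densities at most $M$ and absolute moments of some order $\alpha>0$ at most $M$. Markov's inequality and Proposition \ref{prop:slack}(c) give $\Lambda_m^*=O(m^{-\beta})$, where $\beta=\alpha/\{(2D-1)(D+\alpha)\}$ and $D=\max(d,q)$. Let $\kappa>0$ satisfy $\kappa'=\kappa(1+1/\beta)<1/(2\ell)$. For Sobol' grids, take $m\asymp n^{\kappa/\beta}$ and $t\asymp n^{-\kappa'}$ in \eqref{scores}. For some $c'>0$ and all large $n$,
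\[
\Pr\bigl(\max_j|\hat\omega_j-\omega_j|\ge n^{-\kappa}\bigr)\le Cp\exp(-c'n^{1-2\kappa'}).
\]

Tails cannot be ignored altogether. Let $X$ have independent Pareto coordinates $\exp(W_k/\alpha)$, with $W_k$ standard exponential. A family of these laws satisfies Theorem \ref{thm:gc}(i) if and only if $\inf\alpha>0$. If $\inf\alpha>0$, the laws of $\alpha(X-\mathbf 1)$ are tight and have densities at most one, so Proposition \ref{prop:slack}(c) applies. If $\alpha\to0$, keep the observations whose first coordinate is their largest. Their differences become parallel to the first axis, so the segments $\{\Phi(W_{i1})\}\times\{0\}^{d-2}\times[0,1]$ become admissible. Hence $\liminf\Lambda_m\ge1/d$.
\end{example}

\begin{example}[An aligned grid]\label{ex:product}
Let $X=(Z_1,\sigma Z_2)$ with $Z_1,Z_2$ independent and uniform on $[0,1]$, and let $0<\sigma\le1$. As in Example \ref{ex:gauss}, this family violates Theorem \ref{thm:gc}(i). Take $n=k^2$ and the grid $\{1/k,\dots,1\}^2$.

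The optimal assignment minimizes $S_1+\sigma S_2$, where $S_1$ and $S_2$ are the mean squared rank errors in the two coordinates. Sorting into columns by $Z_1$, and within columns by $Z_2$, minimizes $S_1$ and gives errors $S_1^0,S_2^0$ that tend to zero in mean. The optimal assignment therefore has $S_2\le S_2^0$ and $S_1\le S_1^0+S_2^0$. So it is uniformly consistent, and Condition \ref{cond2} cannot be dropped from Theorem \ref{thm:gc}.
\end{example}

\section{Discussion}

Multivariate rank screening raises two questions with different answers. Uniform detection is governed by the hyperplane dependence and needs no condition on the marginals. Uniform estimation of the population ranks and scores is governed by the slack, which is a property of each marginal. When the slack is large, the population rank resolves directions that a generic finite grid cannot resolve. The population score may then report a signal that is absent from the empirical ranks.

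Our exponents are not claimed to be optimal, and \eqref{two} matches the error to the slack only up to powers. We have treated fixed $d$ and $q$ and the uniform reference law on the cube. The best exponents, and the corresponding results for other reference laws, are left open.

\section*{Appendix}

\begin{lemma}[Standard inequalities]\label{lem:std}
\textup{(a) \cite{McD}} If changing one of $n$ independent arguments changes $F$ by at most $B/n$, then $\Pr(F-EF\ge Bt)\le e^{-2nt^2}$.

\textup{(b) \cite{Maurey,McD}} If $\pi$ is a uniform permutation of $n$ objects and a transposition changes $F(\pi)$ by at most $B/n$, then $\Pr(F-EF\ge Bt)\le2e^{-cnt^2}$.

\textup{(c) \cite{DL}} If $\mu_n$ is the empirical law of $n$ independent draws from $\mu$, and $\mathcal S$ is a class of sets of VC dimension $v$, then $E\sup_{S\in\mathcal S}|\mu_n(S)-\mu(S)|\le C\sqrt{v/n}$.
\end{lemma}

We use two further facts. First, Fourier inversion, the Cauchy--Schwarz inequality and \eqref{dcov} give, for smooth compactly supported $f$ and $g$,
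\begin{equation}\label{fourier}
|\Cov(f(S),g(T))|\le C\|f\|_*\|g\|_*\dCov(S,T),\qquad\|f\|_*^2=\int|\hat f(t)|^2|t|^{d+1}\,dt,
\end{equation}
with $q$ in place of $d$ for $g$.

Second, both rank systems come from convex functions that are finite on $\R^d$. If $x_i=Q(u_i)$, then $x_i$ is a subgradient at $u_i$ of $\max_j\{\varphi(u_j)+\ip{x_j}{\cdot-u_j}\}$. By linear programming duality, $X_i$ is a subgradient at $\hat R_i$ of a function $\max_j\{\ip{X_j}{\cdot}-c_j\}$.

The next lemma is the main tool. It compares the levels of $\varphi-\psi$, as in the lemma of Aleksandrov behind McCann's uniqueness proof \cite{McC}. Its counting step resembles the bound of inversions by displacements in \cite{DG}. A random shift, and the replacement of function values by their ranks, make the comparison independent of the law of $X$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\varphi,\psi:\R^d\to\R$ be convex. Let $W=(X,U,V)$ be random, with $U,V\in[0,1]^d$ and $X\in\partial\varphi(U)\cap\partial\psi(V)$. Let $W'=(X',U',V')$ be an independent copy. If $K^{-1/2}\le\eta\le1$ and $a$ is uniform on $[0,\eta]^d$, independently of $(W,W')$, then
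\[
\Pr\bigl(\ip{X-X'}{V+a-U'}<0\bigr)\le C\{\eta+\Delta_K(U)+\Delta_K(V)\}.
\]
\end{lemma}

\begin{proof}
For a value $w=(x,u,v)$ of $W$, define three functions of $a\in\R^d$:
\begin{gather*}
L_w(a)=\varphi(u)-\psi(u-a),\qquad H_w(a)=\varphi(v+a)-\psi(v),\\
A_w(a)=\varphi(u)-\psi(v)+\ip{x}{v+a-u}.
\end{gather*}
The function $L_w$ is concave, $H_w$ is convex and $A_w$ is affine. The subgradient inequalities give $L_w\le A_w\le H_w$.

\emph{Step 1.} Fix $a$, and put $\varrho=-\ip{x-x'}{v+a-u'}$. We have $\varphi(u')-\varphi(u)\ge\ip{x}{u'-u}$ and $\psi(v)-\psi(v')\ge\ip{x'}{v-v'}$. These imply $A_{w'}(a)-A_w(a)\ge\varrho$. We also have $\varphi(v+a)-\varphi(u')\ge\ip{x'}{v+a-u'}$ and $\psi(u'-a)-\psi(v)\ge\ip{x}{u'-a-v}$. These imply $H_w(a)-L_{w'}(a)\ge\varrho$. Hence
\begin{equation}\label{overlap}
\varrho>0\quad\Longrightarrow\quad A_w(a)<A_{w'}(a)\ \text{ and }\ L_{w'}(a)<H_w(a).
\end{equation}

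\emph{Step 2.} Let $F_a(y)=\tfrac12\{\Pr(A_W(a)<y)+\Pr(A_W(a)\le y)\}$, and define the nonnegative numbers
\[
g_w^+=F_a(H_w(a))-F_a(A_w(a)),\qquad g_w^-=F_a(A_w(a))-F_a(L_w(a)).
\]
If $\varrho>0$, then \eqref{overlap} gives $F_a(A_{w'}(a))-F_a(A_w(a))\le g_w^++g_{w'}^-$. This difference is therefore at most $2g_w^+$ or at most $2g_{w'}^-$.

For $y<y'$, the number $2\{F_a(y')-F_a(y)\}$ bounds both $\Pr(y<A_W(a)\le y')$ and $\Pr(y\le A_W(a)<y')$. So, given $W=w$, the event that $\varrho>0$ and the first alternative holds has probability at most $4g_w^+$. Given $W'=w'$, the event that $\varrho>0$ and the second holds has probability at most $4g_{w'}^-$. With $f_w(a)=F_a(H_w(a))$ and $k_w(a)=F_a(L_w(a))$, we obtain
\begin{equation}\label{count}
\Pr(\varrho>0\mid a)\le4\{Ef_W(a)-Ek_W(a)\}.
\end{equation}

\emph{Step 3.} Let $\iota(u)\in\{0,\dots,K-1\}^d$ index the small cube containing $u$. The laws of $\iota(V)+\lfloor Ka\rfloor$ and $\iota(U)$ are within $\epsilon_0=d\eta+\Delta_K(U)+\Delta_K(V)$ in total variation. We can therefore couple two copies $W_1,W_2$ of $W$ so that $a'=U_2-V_1$ satisfies $|a'-a|_\infty\le2/K$ with probability at least $1-\epsilon_0$. Since
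\[
H_{W_1}(a')=\varphi(U_2)-\psi(V_1)=L_{W_2}(a'),
\]
we have $f_{W_1}(a')=k_{W_2}(a')$. Write $\osc f(a)=\sup\{|f(a'')-f(a)|:|a''-a|_\infty\le2/K\}$. Then
\begin{equation}\label{osc}
Ef_W(a)-Ek_W(a)\le\epsilon_0+E\osc f_W(a)+E\osc k_W(a).
\end{equation}

The function $1-f_w$ is an average of indicators of the sets $\{A_{w'}\ge H_w\}$ and $\{A_{w'}>H_w\}$. The function $k_w$ is an average of indicators of $\{A_{w'}\le L_w\}$ and $\{A_{w'}<L_w\}$. All these sets are convex. By Steiner's formula, the points of $[0,\eta]^d$ within distance $C/K$ of the boundary of a convex set have volume at most $C\eta^{d-1}/K$. Thus the last two terms of \eqref{osc} have mean at most $C/(K\eta)\le C\eta$ over $a$. Averaging \eqref{count} finishes the proof.
\end{proof}

For a law $P$ with quantile map $Q$, put
\[
S(x,v)=\{u\in\Omega:\ip{x-Q(u)}{v-u}<0\},\qquad x,v\in\R^d.
\]
These sets are preimages of half-spaces under $u\mapsto(u,Q(u),\ip{u}{Q(u)})$, so their VC dimension is at most $2d+2$. Call $u_1,\dots,u_n\in\Omega$ \emph{$(K,\eta)$-regular} if $K^{-1/2}\le\eta\le1$, $\Delta_K(u_1,\dots,u_n)\le\eta$, and the fraction of the points in each $S(x,v)$ is within $\eta$ of its volume. For independent uniform points, $E\Delta_K\le(K^d/n)^{1/2}$. By Lemma \ref{lem:std}, such points are $(K,\eta)$-regular with probability at least $1-2e^{-2nt^2}$ whenever
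\begin{equation}\label{reg}
C\{K^{-1/2}+(K^d/n)^{1/2}\}+t\le\eta\le1.
\end{equation}

\begin{lemma}[Ranks determine random cuts]\label{lem:cuts}
Let $u_1,\dots,u_n$ be $(K,\eta)$-regular and $x_i=Q(u_i)$. Let $I$ be uniform on $\{1,\dots,n\}$. Let $V\in[0,1]^d$ satisfy $\Delta_K(V)\le\eta$ and $x_I\in\partial\psi(V)$ for a convex $\psi:\R^d\to\R$. Let $a$ be independent and uniform on $[0,\eta]^d$. With probability at least $1-C\eta^{1/(d+1)}$, the point $V+a$ lies in $\Omega$ and an independent random cut takes the same value at $x_I$ and at $Q(V+a)$.
\end{lemma}

\begin{proof}
Put $T=V+a$. Lemma \ref{lem:comp} for $(x_I,u_I,V)$, together with regularity, gives $E\vol S(x_I,T)\le C\eta$. Except with probability $\eta$, the vector $V$ can be coupled within $1/K$ of a uniform vector in each coordinate. The law of $T$ is therefore within $\eta+d/(K\eta)+d\eta\le C\eta$ of the uniform law in total variation. In particular, $\Pr(T\notin\Omega)\le C\eta$.

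Fix the cut and let $y=\ip{Z}{\theta}$. Consider the event that $T\in\Omega$ and $\ip{Q(T)}{\theta}\le y<\ip{x_I}{\theta}$. By monotonicity, the set $G=\{u\in\Omega:\ip{Q(u)}{\theta}\le y\}$ meets every line parallel to $\theta$ in an interval. Hence, for $r>0$,
\[
\Pr(T\in G,\ T+r\theta\notin G)\le C(r+\eta).
\]
If our event occurs and $T+r\theta\in G$, then the whole segment $(T,T+r\theta]$ lies in $S(x_I,T)$. By polar coordinates about $T$, this happens with probability at most $Cr^{-d}E\vol S(x_I,T)\le C\eta r^{-d}$ when $\theta$ is uniform.

The event $\ip{x_I}{\theta}\le y<\ip{Q(T)}{\theta}$ is treated in the same way, using $-\theta$ and $\Omega\setminus G$. Take $r=\eta^{1/(d+1)}$.
\end{proof}

Let $F_\theta(x)=\Pr(\ip{Z}{\theta}<\ip{x}{\theta})$ with $Z\sim P$, and write $d\theta$ for the uniform law on the sphere. The probability that a random cut separates $x$ from $x'$ is $\int|F_\theta(x)-F_\theta(x')|\,d\theta$. The sets of cuts that separate two given points are symmetric differences of half-spaces in the variable $(\theta,\ip{Z}{\theta})$. They form a VC class, so Lemma \ref{lem:std}(c) gives
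\begin{equation}\label{net}
E\sup_{\xi_N(x)=\xi_N(x')}\int|F_\theta(x)-F_\theta(x')|\,d\theta\le CN^{-1/2}.
\end{equation}

\begin{lemma}[Random cuts determine ranks]\label{lem:res}
Let $P$ be absolutely continuous. Given $N$ cuts and the sample, draw each $X_i'$ independently from $P$ conditioned on $\xi_N(X_i')=\xi_N(X_i)$. Put $e(\theta)=E|F_\theta(X_1)-F_\theta(X_1')|$, and let $\theta_{kl}$ be the direction of $h_k-h_l$. Then $\int e(\theta)\,d\theta\le CN^{-1/2}$, and the two samples have different rank vectors with probability at most
\begin{equation}\label{hybrid}
2n\sum_{k\ne l}E\sqrt{e(\theta_{kl})}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{net}. For the second, replace $X_i$ by $X_i'$ one index at a time. Every intermediate sample consists of independent draws from $P$, so its optimal assignment is almost surely unique.

At step $i$, condition on the grid, the cuts and the other points. A point $x$ in position $i$ receives the rank that maximizes $\ip{x}{h_k}+c_k$, where $c_k$ is the optimal value for the other points on $\mathcal H\setminus\{h_k\}$. If this rank does not change, neither does the assignment. So a change requires $\ip{X_i}{\theta_{kl}}\le y_{kl}\le\ip{X_i'}{\theta_{kl}}$ for some $k\ne l$, where $y_{kl}$ is fixed by the conditioning.

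Write $\theta=\theta_{kl}$. The variable $F_\theta(X_i)$ is uniform on $[0,1]$. Outside an event of probability at most $r$, these two inequalities therefore force $F_\theta(X_i')-F_\theta(X_i)\ge r$. Given the grid, their probability is at most $r+e(\theta)/r$. Optimize over $r$ and sum over $i,k,l$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition \ref{prop:tau}}]
Independence clearly gives $\tau=0$. Conversely, take an infinite sequence of cuts. By \eqref{net}, almost surely any two points with the same infinite code have equal values of $F_\theta$ for almost every $\theta$. Fix such cuts, and let $X'$ be a conditionally independent copy of $X$ given its code. Then $F_\theta(X)=F_\theta(X')$ almost surely, for almost every $\theta$.

A left-continuous distribution function is injective on a set of full measure for its own law. Hence $\ip{X}{\theta}=\ip{X'}{\theta}$ almost surely for almost every $\theta$, and $X=X'$. So $X$ is almost surely a function of its code, and the same holds for $Y$. If $\tau=0$, the two codes are independent for almost every choice of cuts, and so are $X$ and $Y$.
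\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition \ref{prop:slack}}]
(a) Deleting a random index from an admissible collection shows that $\Lambda_{m+1}\le\Lambda_m$. Shifts and positive scalings of the data preserve \eqref{adm}. An orthogonal map applied to both the data and the segments also preserves it, and the image of the unit cube fits in a cube of side $\sqrt d$.

For (b) and (c) we use a packing inequality. Let $(J_i)$ be admissible for distinct points. Let $(C_i)$ be convex bodies in an axis-parallel cube of side $L$ that also satisfy \eqref{adm}. The sums $C_i+LJ_i$ satisfy \eqref{adm}, so their interiors are disjoint. They lie in a cube of side $2L$. The projection of $C_i$ along $J_i$ has $(d-1)$-dimensional volume at least $\vol C_i/\diam C_i$. Writing $|J_i|$ for length, we get $\vol(C_i+LJ_i)\ge L|J_i|\vol C_i/\diam C_i$, and hence
\begin{equation}\label{pack}
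\sum_i|J_i|\,\frac{\vol C_i}{\diam C_i}\le2^dL^{d-1}.
\end{equation}

(b) The Laguerre cells satisfy \eqref{adm}. Taking a diameter of each gives $\md\le\lambda$. For any admissible collection, \eqref{pack} and the Cauchy--Schwarz inequality give
\[
\Bigl(\frac1m\sum_i|J_i|\Bigr)^2\le\frac{2^d}{m}\sum_i|J_i|\diam C_i\le2^d\sqrt d\,\md.
\]

(c) Let $r\le L$. Keep the sample points in $G$ that are at distance at least $r$ from all other sample points in $G$. The expected fraction discarded is at most $P(\R^d\setminus G)+CmMr^d$. The balls of radius $r/2$ about the remaining points satisfy \eqref{adm} and lie in a cube of side $2L$. By \eqref{pack}, the corresponding segments have total length at most $C(L/r)^{d-1}$. Take $r=Lm^{-2/(2d-1)}$. For the last claim, let $G$ be the part of a large ball on which the density is at most a large $M$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of \eqref{power} in Theorem \ref{thm:sure}}]
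Choose $N$ with $\delta_N\ge Ns$. Put $\eta=(c_0s)^\ell$ and $t=\eta/2$, where the small constant $c_0$ is chosen below. Take the constant in $\gamma_n\le cs^\ell$ small relative to $c_0^\ell$. For each grid, use the $K$ that attains $\gamma$. By \eqref{reg}, the uniform samples underlying $X$ and $Y$ are both $(K,\eta)$-regular with probability at least $1-4e^{-2nt^2}$.

For given cuts, let $f_0(x)$ and $g_0(y)$ be the indicators that attain the maximum in $\delta_N$. Let $\Gamma$ be the sample covariance of $f_0(X_i)$ and $g_0(Y_i)$, averaged over the cuts. It has mean $(1-1/n)\delta_N$, and one observation changes it by at most $3/n$. So $\Gamma\ge Ns-1/n-3t$ with probability at least $1-e^{-2nt^2}$. From now on, fix a sample in all these events.

Let $\chi$ be a fixed smooth density supported in the unit cube. Extend $f_0\circ Q$ by zero outside $\Omega$, and put
\[
f(v)=\int(f_0\circ Q)(v+\eta a)\,\chi(a)\,da.
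\]
By Plancherel's identity, $\|f\|_*^2\le C\sup_y|y|^{d+1}|\hat\chi(\eta y)|^2\le C\eta^{-(d+1)}$. Apply Lemma \ref{lem:cuts} with $V=\hat R_I$ to each of the $N$ cuts. Since $\chi$ is bounded, the average over the cuts of $n^{-1}\sum_i|f_0(X_i)-f(\hat R_i)|$ is at most $CN\eta^{1/\ell}$. Define $g$ from $g_0$ in the same way.

All four functions take values in $[0,1]$. Let $\widehat{\dCov}$ be the distance covariance of the empirical ranks. Applying \eqref{fourier} to their empirical law gives
\[
Ns-1/n-3t\le\Gamma\le CNc_0s+C\eta^{-\ell}\,\widehat{\dCov}.
\]
Note that $1/n\le\gamma_n\le\eta$. For small $c_0$ it follows that $\widehat{\dCov}\ge cs^{1+\ell^2}$. The denominator of $\hat\omega$ is at most $C$, so $\hat\omega\ge c_1s^b$. The exceptional probability is at most $5e^{-n\eta^2/2}$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of \eqref{null} in Theorem \ref{thm:sure}}]
By \eqref{dcov}, under the null law $\widehat{\dCov}=\|n^{-1}\sum_k\alpha_k\otimes\beta_{\pi(k)}\|$ with $\pi$ a uniform permutation. Here $\alpha_k$ and $\beta_k$ are the centered complex exponentials of the grid points, viewed in the weighted $L^2$ spaces. They have norms at most $C$, and $\sum_k\alpha_k=0$, $\sum_k\beta_k=0$. Therefore
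\[
E\,\widehat{\dCov}{}^2=\frac1{n-1}\Bigl(\frac1n\sum_k\|\alpha_k\|^2\Bigr)\Bigl(\frac1n\sum_k\|\beta_k\|^2\Bigr)\le\frac Cn.
\]
A transposition changes $\widehat{\dCov}$ by at most $C/n$. Lemma \ref{lem:std}(b) then gives $\Pr(\widehat{\dCov}{}^2\ge z)\le Ce^{-cnz}$.

A random grid point can be coupled to a uniform vector with mean distance at most $C\gamma_n$. By the second form of \eqref{dcov}, the denominator of $\hat\omega$ is thus bounded below when $\gamma_n\le c$. This proves \eqref{null}. The last claim of the theorem is a union bound.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:conv}}]
We first choose $N$ so that \eqref{hybrid} is at most $1/(2n)$ for both variables. If $\theta_{kl}$ has density $\varpi_{kl}$, then for every $B>0$,
\[
E\sqrt{e(\theta_{kl})}\le CBN^{-1/4}+\Pr\{\varpi_{kl}(\theta_{kl})>B\}.
\]
So under Condition \ref{cond2}(a), $N$ can be chosen independently of the law of the data. For one-dimensional grids and for independent uniform points, $\varpi_{kl}\le C$ and $N\asymp n^{16}$ suffices.

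For an arbitrary grid, replacing $X$ by $OX$ replaces $e(\theta)$ by $e(O^\top\theta)$. The average of \eqref{hybrid} over Haar-distributed $O$ is at most $Cn^3N^{-1/4}$. With $N\asymp n^{16}$ some $O$ therefore works, and likewise for $Y$. These transformations do not change $\tau$.

Now resample both variables as in Lemma \ref{lem:res}, independently given the data and the cuts. The two rank vectors are unchanged with probability at least $1-1/n$. The code $\xi_N(X)$ has at most $(N+1)^d$ values of positive probability. Given the cuts, the total variation distance between the law of $(\xi_N(X),\zeta_N(Y))$ and the product of its marginals equals
\[
\sum_v\max_B\Cov\bigl(\mathbf 1\{\xi_N(X)=v\},\mathbf 1\{\zeta_N(Y)\in B\}\bigm|\text{cuts}\bigr).
\]
Its mean is at most $(N+1)^d\delta_N\le N(N+1)^d\tau$. If the codes were independent, the resampled variables would be independent and their ranks would have the null law. Summing over the $n$ observations gives \eqref{tv} with $B_n=nN(N+1)^d$.
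\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor}}]
By \eqref{power}, (i) implies (ii). By \eqref{null}, (ii) implies (iii). If (i) fails, choose for each $n$ a law in $\mathcal F$ with $B_n\tau\le1/n$. Under Condition \ref{cond2}(b), transform it as in Theorem \ref{thm:conv}. Against the resulting law, which lies in $\mathcal F$, the power of any rank test exceeds its size by at most $2/n$. So (iii) fails.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:acc}}]
We may assume $\epsilon<1/2$. Let $K$ attain $\gamma(\mathcal H)$, and put $\eta=K^{-1/2}$. Changing one point changes $\lambda$ by at most $\sqrt d/m$, because its segment can be discarded. It therefore changes $\hat\Lambda_m$ by at most $\sqrt d/n$. By Lemma \ref{lem:std}(a), with probability at least $1-2e^{-2nt^2}$,
\[
\Delta_K(U_1,\dots,U_n)\le\gamma(\mathcal H)+t,\qquad\hat\Lambda_m\le\Lambda_m(P)+\sqrt d\,t.
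\]
The rest of the proof of \eqref{acc} is deterministic on this event.

Let $G$ index the unaltered observations. Apply Lemma \ref{lem:comp} to $(X_I,U_I,\tilde R_I)$ with $I$ uniform on $G$. Restricting to $G$ increases each $\Delta_K$ by at most $\epsilon$. We obtain $a\in[0,\eta]^d$ such that at most $\vartheta n^2$ ordered pairs $(i,j)\in G^2$ satisfy
\[
\ip{X_i-X_j}{\tilde R_i+a-U_j}<0,\qquad\text{where }\vartheta=C\{\gamma(\mathcal H)+t+\epsilon\}.
\]
Call these pairs discordant.

Take a uniformly random set $S$ of $m$ indices. Delete the indices outside $G$, and delete the first member of every discordant pair in $S$. The expected fraction deleted is at most $\epsilon+m\vartheta$. For the remaining indices, the segments $[U_i,\tilde R_i+a]$ satisfy \eqref{adm}. Indeed, two of the four endpoint inequalities express the monotonicity of the two rank systems, and the other two say that neither ordered pair is discordant. After division by $1+\eta$ the segments lie in the unit cube and are admissible. Averaging over $S$ gives
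\[
\frac1n\sum_i|\tilde R_i-U_i|\le(1+\eta)\hat\Lambda_m+\sqrt d\,(\eta+\epsilon+m\vartheta),
\]
which proves \eqref{acc}.

The kernel in the second form of \eqref{dcov} is bounded and Lipschitz on the cubes. Consider the three squared distance covariances in $\hat\omega$. Replacing the computed ranks by the population ranks changes each by at most $C(\mathcal E_n^X+\mathcal E_n^Y)$, where $\mathcal E_n^X$ and $\mathcal E_n^Y$ are the two mean rank errors. Let $\Xi$ be the sum of the absolute errors of the three resulting V-statistics. Each has bias at most $C/n$, so Lemma \ref{lem:std}(a) gives $\Pr\{\Xi>C(1/n+t)\}\le6e^{-2nt^2}$. The denominator of $\omega$ is a positive constant, and both scores lie in $[0,1]$. Hence
\begin{equation}\label{lip}
|\hat\omega-\omega|\le C(\mathcal E_n^X+\mathcal E_n^Y+\Xi).
\end{equation}
Now \eqref{scores} follows from \eqref{acc} and a union bound.
\end{proof}

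The converse in Theorem \ref{thm:gc} requires a response that is seen by the population rank but not by random cuts.

\begin{lemma}\label{lem:hidden}
Let $X\sim P$ be absolutely continuous, let $U=R(X)$ and let $m\ge1$. There are a coordinate $U^{(k)}$ and a function $Y$ of $X$, uniform on $[0,1]$, such that
\[
\Cov(U^{(k)},Y)\ge c\Lambda_m(P)^2-Cm^{-1/(2d+2)},\qquad\tau(X,Y)\le Cm^{-1/\{2(d+1)^2\}}.
\]
\end{lemma}

\begin{proof}
Take $K=\lceil m^{1/(d+1)}\rceil$ and $\eta=C_0m^{-1/(2d+2)}$ with $C_0$ a large constant. If $\eta>1$, the claim is trivial. Otherwise, \eqref{reg} and Lemma \ref{lem:std}(a) show that there are $(K,\eta)$-regular points $u_1,\dots,u_m$ for which the $x_i=Q(u_i)$ are distinct and $\lambda(x_1,\dots,x_m)\ge\Lambda_m(P)-\eta$.

Let $V$ be uniform on the cube, and let $C_I$ be the Laguerre cell containing it. By Lemma \ref{lem:cuts} we can fix $a\in[0,\eta]^d$ with the following property. If $U=V+a$ modulo $1$ and $X=Q(U)$, then a random cut separates $X$ from $x_I$ with probability at most $C\eta^{1/(d+1)}$. Here $U$ is uniform, so $X\sim P$, and $V$ is almost surely a function of $X$.

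For some coordinate $k$, the widths $w_i$ of the cells in that coordinate have mean at least $\md/d$. Let $G_i$ be the distribution function of $V^{(k)}$ given $I=i$, and put $Y=G_I(V^{(k)})$. Then $Y$ is uniform and independent of $I$. Consequently
\[
\delta_N\le\Pr\{\xi_N(X)\ne\xi_N(x_I)\}\le CN\eta^{1/(d+1)}\qquad\text{for all }N,
\]
which is the bound on $\tau$.

The convex cell $C_i$ contains the two cones that join any cross-section to its extreme points in coordinate $k$. So the density of $G_i$ is at most $d/w_i$. For independent $T,T'\sim G_i$, it follows that
\[
\Cov(T,G_i(T))=\tfrac14E|T-T'|\ge w_i/(16d).
\]
Since $E(Y\mid I)=1/2$, we get $\Cov(V^{(k)},Y)\ge\md/(16d^2)$. The shift modulo $1$ changes this covariance by at most $\eta$. Proposition \ref{prop:slack}(b) completes the proof.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:gc}}]
The two forms of (i) are equivalent by Proposition \ref{prop:slack}(b). Integrating \eqref{acc} with $\epsilon=0$, and using $\gamma(\mathcal H)\ge n^{-1/2}$, gives
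\[
E\mathcal E_n\le\Lambda_m(P)+Cm\,E\gamma(\mathcal H).
\]
This proves the upper bound in \eqref{two}. Since $\gamma(\mathcal H)\le2$, it also shows that (i) implies (ii). A scalar response has $\Lambda_m=1/m$, so (ii) implies (iii) by \eqref{lip}. Markov's inequality shows that (iii) implies (iv).

Suppose that (i) fails. Since the slack is nonincreasing, there is $\lambda_0>0$ with $\sup_{\mathcal P}\Lambda_m>\lambda_0$ for all $m$. For each $n$, take $m\ge n$ so large that the bound on $\tau$ in Lemma \ref{lem:hidden} is at most $1/(nB_n)$. Choose $P\in\mathcal P$ with $\Lambda_m(P)>\lambda_0$. Under Condition \ref{cond2}(b), replace $P$ by its image under the matrix $O_1$ of Theorem \ref{thm:conv}. This matrix does not depend on the response, and the slack remains at least $\lambda_0/\sqrt d$.

Let $Y$ be given by Lemma \ref{lem:hidden}. Apply \eqref{fourier} to fixed smooth functions that equal $u^{(k)}$ and $y$ on the respective cubes. This gives $\omega\ge c\lambda_0^4$ for large $n$. By Theorem \ref{thm:conv}, the ranks are within $2/n$ of the null law, so \eqref{null} gives $\hat\omega\to0$ in probability. Thus (iv) fails.

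It remains to prove the lower bound in \eqref{two}. Rank the response on $\{1/n,\dots,1\}$, so that $B_n=n^C$. Apply Lemma \ref{lem:hidden} with $m=n^A$, where $A$ is so large that $B_n\tau\le1/n$ and $m^{-1/(2d+2)}\le1/n$. Let $\hat Y_1$ be the empirical rank of $Y_1$. Theorem \ref{thm:conv} gives $|\Cov(\hat R_1^{(k)},\hat Y_1)|\le C/n$. Also $E|\hat Y_1-Y_1|\le Cn^{-1/2}$, and $E|\hat R_1-U_1|=E\mathcal E_n$ by exchangeability. Therefore
\[
c\Lambda_m(P)^2-C/n\le\Cov(U_1^{(k)},Y_1)\le E\mathcal E_n+Cn^{-1/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHA} F. Aurenhammer, F. Hoffmann, B. Aronov, Minkowski-type theorems and least-squares clustering, Algorithmica 20 (1998) 61--76.
\bibitem{AG} M. Avella-Medina, A. Gonz\'alez-Sanz, On the breakdown point of transport-based quantiles, arXiv:2410.16554.
\bibitem{CGS} G. Carlier, A. Galichon, F. Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, SIAM J. Math. Anal. 41 (2010) 2554--2576.
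\bibitem{CGHH} V. Chernozhukov, A. Galichon, M. Hallin, M. Henry, Monge--Kantorovich depth, quantiles, ranks and signs, Ann. Statist. 45 (2017) 223--256.
\bibitem{DS} N. Deb, B. Sen, Multivariate rank-based distribution-free nonparametric testing using measure transportation, J. Amer. Statist. Assoc. 118 (2023) 192--207.
\bibitem{DM} A. Delalande, Q. M\'erigot, Quantitative stability of optimal transport maps under variations of the target measure, Duke Math. J. 172 (2023) 3321--3357.
\bibitem{DL} L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, 2001.
\bibitem{DG} P. Diaconis, R.L. Graham, Spearman's footrule as a measure of disarray, J. R. Stat. Soc. Ser. B 39 (1977) 262--268.
\bibitem{FL} J. Fan, J. Lv, Sure independence screening for ultrahigh dimensional feature space, J. R. Stat. Soc. Ser. B 70 (2008) 849--911.
\bibitem{GS} P. Ghosal, B. Sen, Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing, Ann. Statist. 50 (2022) 1012--1037.
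\bibitem{Gigli} N. Gigli, On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal P_2(M),W_2)$, Methods Appl. Anal. 18 (2011) 127--158.
\bibitem{HBCM} M. Hallin, E. del Barrio, J. Cuesta-Albertos, C. Matr\'an, Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach, Ann. Statist. 49 (2021) 1139--1165.
\bibitem{KBW} I. Kim, S. Balakrishnan, L. Wasserman, Robust multivariate nonparametric tests via projection averaging, Ann. Statist. 48 (2020) 3417--3441.
\bibitem{LWYL} K. Li, F. Wang, L. Yang, R. Liu, Deep feature screening: feature selection for ultra high-dimensional data via deep neural networks, arXiv:2204.01682.
\bibitem{LZZ} R. Li, W. Zhong, L. Zhu, Feature screening via distance correlation learning, J. Amer. Statist. Assoc. 107 (2012) 1129--1139.
\bibitem{LKLL} W. Liu, Y. Ke, J. Liu, R. Li, Model-free feature screening and FDR control with knockoff features, J. Amer. Statist. Assoc. 117 (2022) 428--443.
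\bibitem{MBNW} T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman, Plugin estimation of smooth optimal transport maps, Ann. Statist. 52 (2024) 966--998.
\bibitem{Maurey} B. Maurey, Construction de suites sym\'etriques, C. R. Acad. Sci. Paris S\'er. A 288 (1979) 679--681.
\bibitem{McC} R.J. McCann, Existence and uniqueness of monotone measure-preserving maps, Duke Math. J. 80 (1995) 309--323.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148--188.
\bibitem{Owen} A.B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, 1995, pp. 299--317.
\bibitem{Segers} J. Segers, Graphical and uniform consistency of estimated optimal transport plans, arXiv:2208.02508.
\bibitem{SDH} H. Shi, M. Drton, F. Han, Distribution-free consistent independence tests via center-outward ranks and signs, J. Amer. Statist. Assoc. 117 (2022) 395--410.
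\bibitem{SRB} G.J. Sz\'ekely, M.L. Rizzo, N.K. Bakirov, Measuring and testing dependence by correlation of distances, Ann. Statist. 35 (2007) 2769--2794.
\bibitem{WW} S. Wang, X. Wang, One-third H\"older stability of optimal transport maps from log-concave sources, arXiv:2611.05534.
\bibitem{ZF} S. Zhao, G. Fu, Distribution-free and model-free multivariate feature screening via multivariate rank distance correlation, J. Multivariate Anal. 192 (2022) 105081; arXiv:2110.03145.
\bibitem{ZXLZ} L. Zhu, K. Xu, R. Li, W. Zhong, Projection correlation between two random vectors, Biometrika 104 (2017) 829--843.
\end{thebibliography}

\end{document}
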